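# Distance-based Formation Tracking Can Amplify Initial Errors Exponentially in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the initial error that a distance-based leader-following chain of $n$ agents can tolerate. The followers apply a common memoryless function to the gradient of their squared distance errors. The function must satisfy a local homogeneity condition, which holds for signum, unit-vector, finite-time and gradient laws. On one helical formation in $\mathbb R^3$, with suitably oriented local frames, every such law turns an initial error $e^{-cn}$ into a distance error independent of $n$. The leaders' bounded velocity is arbitrary for the sliding laws and zero for the continuous laws. A planar example does the same for the signum and unit-vector laws. For sliding laws with a speed margin over the leaders, the exponential order is optimal. For the signum law of Vu, Trinh and Ahn on an equilateral strip with slightly misaligned frames, an error $e^{-cn}$ can grow polynomially large in $n$. With one further follower, such errors can drive two noncongruent desired formations to the same state.

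## I. Introduction

Teams of vehicles are often required to travel in a rigid shape. Distance-based control is attractive for this task because the agents need no common reference frame [1], [2]. Acyclic sensing makes the design modular, since a new agent does not affect the earlier ones. One would therefore hope that a law which works for one follower remains useful for many.

For a fixed number of agents, acyclic formations are well understood. Gradient and finite-time laws were analyzed in [3], [4], and local exponential stability at generic targets was recently characterized in [5]. Vu, Trinh and Ahn [6] added a signum term to track leaders with an unknown bounded velocity. They proved finite-time convergence of the first follower under an explicit condition $V(0)<\vartheta$, and passed to $n$ agents by induction. These results do not say how the region of attraction depends on $n$.

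Upper bounds on error propagation follow from leader-to-formation stability [7]. Lower bounds are known for second-order vehicle strings, including exponential ones under linear feedback [8], [9]. Farnam and Sarlette [10] obtained polynomial lower bounds for general nonlinear sampled controllers under disturbances. For distance-based formations, Mou et al. [11] showed that mismatched measurements cause a persistent drift in undirected graphs. None of these results applies to the system of [6], which has single integrators, exact measurements, continuous time and exact rejection of the leaders' motion.

In this paper, we show that the local result of [6] cannot be made uniform in $n$, or even polynomial. For a class of memoryless laws containing that of [6], and for worst-case frames, one fixed helix amplifies errors exponentially (Theorem 1). The order is optimal for sliding laws with a speed margin (Theorem 2). For the law of [6], we then study the planar strip used in its first simulation (Theorems 3–5).

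The proofs construct a periodic motion of the infinite chain that leaves the desired shape. Starting from size $\delta$, this motion reaches a fixed size before the leaders' influence has passed through more than $O(\ln(1/\delta))$ agents. Comparing a chain with its periodic version is an idea used for linear arrays in [12]. Following a homogeneous motion until the boundary is felt is the method of [10]. Our propagation estimate is of Lieb–Robinson type [13], adapted to discontinuous feedback.

Section II formulates the problem. Section III proves the general bounds, Section IV treats the strip, and Section V concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_\infty=\max_i\|x_i\|$ for a list of vectors. The function $\operatorname{sgn}$ acts componentwise, and $\operatorname{sgn}^\alpha(z)=z/\|z\|^{1-\alpha}$. Positive constants $c,C$ may change from line to line. They may depend on the law and on the local geometry, but not on $n$, the solution, or the particular leader velocity.

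### B. Problem Formulation

Consider agents $p_1,\dots,p_n\in\mathbb R^d$, $d\in\{2,3\}$, with desired realization $p^*$. The leaders $1,\dots,d$ start at their desired positions and have a common continuous velocity $f(t)$ with $\|f\|\le\gamma$. As in Procedure 1 of [6], follower $i$ has the neighbors $\mathcal N_i=\{i-d,\dots,i-1\}$. Define
$$
e_{ji}=\|p_i-p_j\|^2-\|p_i^*-p_j^*\|^2,\qquad z_i=\sum_{j\in\mathcal N_i}e_{ji}(p_i-p_j).
$$
The tracking error $\tilde p_i$ is $p_i-p_i^*$ minus the leaders' displacement since the initial time.

Each follower applies a function $F$ in its own frame $R_i\in SO(d)$:
$$
\dot p_i=F_i(z_i),\qquad F_i(z)=R_iF(R_i^\top z).\tag{1}
$$
A solution is a maximal absolutely continuous curve with $\dot p_i\in\mathcal K[F_i](z_i)$ almost everywhere, where $\mathcal K[F](z)=\bigcap_{\epsilon>0}\overline{\operatorname{co}}\,\{F(z'):\|z'-z\|<\epsilon\}$. For locally bounded $F$, solutions exist and can be continued while they stay bounded. The law of [6] is
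$$
F(z)=-k\operatorname{sgn}^\alpha(z)-\gamma\operatorname{sgn}(z),\qquad k>0,\quad 0<\alpha<1.\tag{2}
$$

**Assumption 1.** Up to translation, the simplices $(p_{i-d}^*,\dots,p_i^*)$ belong to a finite set of nondegenerate simplices that does not depend on $n$.

**Assumption 2.** The function $F$ is locally bounded. There are $a\in[0,1]$, $\sigma\in(0,1]$ and a nonempty open cone $\mathcal C\not\ni0$ such that:

- $\|F(z)\|\le C\|z\|^a$ for $\|z\|\le1$.
- $F=S+G$ on $\mathcal C\cap\{\|z\|<1\}$, where $S$ is $C^2$, nowhere zero and positively homogeneous of degree $a$.
- $G$ is $C^1$ there, with $\|G(z)\|+\|z\|\|DG(z)\|\le C\|z\|^{a+\sigma}$.

If $a>0$, the leaders are at rest.

Smoothness is required in only one cone. The law (2) satisfies Assumption 2 with $a=0$ and $\mathcal C$ the positive orthant. So does its accelerated version [6, Remark 2], which adds $-k'\operatorname{sgn}^{2-\alpha}(z)$. Other examples are the unit-vector law $-\gamma z/\|z\|$, the finite-time law $-k\operatorname{sgn}^\alpha(z)$ and the gradient law $-kz$.

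**Problem.** How small must the initial tracking error be, as a function of $n$, for the distance errors to stay below a fixed level, or for the desired shape to be recovered?

## III. Main Results

### A. Proposed formations

We use infinite formations $(p_i^*)_{i\in\mathbb Z}$ in which $p^*_{i+m}-p_i^*$ is independent of $i$ for some period $m$. The finite chain consists of agents $1,\dots,n$. The linearization of $z_i$ at $p^*$ is
$$
\zeta_i(v)=2\sum_{j\in\mathcal N_i}(p_i^*-p_j^*)(p_i^*-p_j^*)^\top(v_i-v_j).
$$
A *runaway pattern* consists of $m$-periodic vectors $v_i$ and frames $R_i$, and a number $\kappa>0$, such that
$$
R_i^\top\zeta_i(v)\in\mathcal C,\qquad R_iS(R_i^\top\zeta_i(v))=\kappa v_i\quad\text{for all }i.\tag{3}
$$
To leading order, displacing the agents by a small multiple of $v$ then commands a further motion along $v$.

The spatial formation is the helix
$$
p_i^*=\big(\cos\tfrac{i\pi}4,\ \sin\tfrac{i\pi}4,\ ih\big),\qquad h=\tfrac18.\tag{4}
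$$
The planar formation, for a small absolute constant $\epsilon>0$, is
$$
p^*_{2l}=(l+1,\ 5(-1)^l\epsilon),\qquad p^*_{2l+1}=(l,\ 2(-1)^l\epsilon).\tag{5}
$$

**Lemma 1.** *Both formations satisfy Assumption 1. Under Assumption 2, a runaway pattern exists in each of these cases:*

*(i) $d=3$ and the formation is (4).*

*(ii) $d=2$, the formation is (5), $a=0$, and $S(\nu)=-U\nu$ for some unit vector $\nu\in\mathcal C$ and some $U>0$.*

*Proof.* (i) Let $Q$ be the rotation by $\pi/4$ about the third axis, and put $v_i=(-Q)^iv_0$, which has period 8. With $b_j=p_0^*-p^*_{-j}$, we have $p_i^*-p^*_{i-j}=Q^ib_j$ and $Q^jb_j=p_j^*-p_0^*$. For $j=1,2,3$, the row vector $\frac12b_j^\top(I-(-Q)^{-j})$ therefore equals
$$
(0,1/\sqrt2,h),\qquad(1,0,0),\qquad(0,1/\sqrt2,3h).
$$
Multiplying by $b_j$ and summing gives $\zeta_i(v)=4(-Q)^iMv_0$, where
$$
M=\begin{bmatrix}1&\sqrt2&(4+\sqrt2)h\\1&1&2\sqrt2h\\2h&2\sqrt2h&10h^2\end{bmatrix}.
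$$
Expanding the determinant yields
$$
\det(M+sI)=s\big((1+s)^2-\sqrt2\big)+h^2\big(6-4\sqrt2+(4-2\sqrt2)s+10s^2\big).
$$
This cubic is positive at $s=0$, is less than $-0.02+0.57/64<0$ at $s=0.1$, and tends to $-\infty$ as $s\to-\infty$. Thus $M$ is nonsingular and has a positive and a negative eigenvalue. Its columns lie in the span of $b_1,b_2,b_3$, so the simplices are nondegenerate.

The angle between $v_0$ and $Mv_0$ is continuous on the unit sphere and takes the values $0$ and $\pi$. Fix $\nu\in\mathcal C$, and choose $v_0$ so that this angle equals the angle between $\nu$ and $S(\nu)$. Rescale $v_0$ so that $\|4Mv_0\|=\|\nu\|$, and set $\kappa=\|S(\nu)\|/\|v_0\|$. The pairs $(\nu,S(\nu))$ and $(\zeta_i(v),\kappa v_i)$ now have the same Gram matrix. In $\mathbb R^3$, a proper rotation $R_i$ maps the first pair to the second, which gives (3).

(ii) Agent 0 has the edge vectors $(2,7\epsilon)$ and $(1,10\epsilon)$. Agent 1 has $(-1,-3\epsilon)$ and $(1,4\epsilon)$. Both pairs are linearly independent. Consider the unit vectors
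$$
v_{2l}=\big((-1)^l\epsilon\xi,\ \sqrt{1-\epsilon^2\xi^2}\big),\qquad v_{2l+1}=\big((-1)^l\epsilon\xi',\ -\sqrt{1-\epsilon^2\xi'^2}\big).
$$
With errors $O(\epsilon^3)$ in the first component and $O(\epsilon^4)$ in the second,
$$
\begin{aligned}
\tfrac12\zeta_0&=\big(\epsilon(6\xi+4\xi'+28),\ \epsilon^2(34\xi+14\xi'+98)\big),\\
\tfrac12\zeta_1&=\big(\epsilon(3\xi'-\xi-6),\ \epsilon^2(11\xi'-3\xi-18)\big).
\end{aligned}
$$
The equations $\epsilon^{-1}\det[\zeta_i,v_i]=0$, $i=0,1$, extend smoothly to $\epsilon=0$. There they form a nonsingular linear system with solution $(\xi,\xi')=(-54/11,\,4/11)$. By the implicit function theorem, they have a nearby solution for small $\epsilon$.

At this solution, the second components above are $(-702/11+o(1))\epsilon^2$ and $(8/11+o(1))\epsilon^2$. Hence $\zeta_i$ is a negative multiple of $v_i$ for $i=0,1$. The same holds for all $i$, because shifting $i$ by two multiplies both vectors by $\operatorname{diag}(-1,1)$. Choosing $R_i\nu=-v_i$ gives (3) with $\kappa=U$. ∎

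Case (ii) includes (2), its accelerated version and the unit-vector law.

### B. Stability analysis

We first extend a runaway pattern to an exact motion of the infinite chain.

**Lemma 2.** *Given a runaway pattern, there are $r_0>0$ and $m$-periodic displacements $\bar x(r)=r(v+o(1))$, $0<r\le r_0$, such that*
$$
\kappa r^a\frac{d\bar x_i}{dr}=F_i(\bar z_i(r)),\qquad \bar z_i(r):=z_i(p^*+\bar x(r)).\tag{6}
$$

*Proof.* We use the Lyapunov–Perron method. Write $\bar x=r(v+w)$ with $w\in\mathbb R^{md}$, and put $\tau=\ln r$. The function $z_i(p^*+ry)/r$ is a polynomial in $(y,r)$ that equals $\zeta_i(y)$ at $r=0$. By (3) and Assumption 2, equation (6) takes the form $dw/d\tau=Aw+N(w,r)$ for small $w$ and $r$. Here $A$ is a constant matrix, and
$$
\|N(0,r)\|\le Cr^\sigma,\qquad\|D_wN(w,r)\|\le C(\|w\|+r^\sigma).
$$
Choose $\beta\in(0,\sigma)$ that is not the real part of an eigenvalue of $A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $\beta$. On continuous functions on $(-\infty,\tau_0]$ with norm $\sup e^{-\beta\tau}\|g(\tau)\|$, the operator
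$$
(\mathcal Tg)(\tau)=\int_{-\infty}^\tau e^{A(\tau-s)}\Pi_-g(s)\,ds-\int_\tau^{\tau_0}e^{A(\tau-s)}\Pi_+g(s)\,ds
$$
is a right inverse of $d/d\tau-A$, bounded uniformly in $\tau_0$. On the unit ball, the map $w\mapsto\mathcal T[N(w,e^\tau)]$ has Lipschitz constant $O(e^{\beta\tau_0})$. It sends $0$ to an element of norm $O(e^{(\sigma-\beta)\tau_0})$. For sufficiently negative $\tau_0$, it is thus a contraction of the unit ball. Its fixed point is the required solution. ∎

The next lemma limits the leaders' influence. For a list $y$, write $Y_i=\max_{i-d\le j\le i}\|y_j\|$.

**Lemma 3.** *Let $y_1,\dots,y_n$ and $\Lambda\ge0$ be continuous on $[s_0,s_1]$. Suppose that $\|y_i\|\le B$ for $i\le d$, and that $\|y_i(s)\|\le2^{-n}B+\int_{s_0}^s\Lambda Y_i$ for $i>d$. Then*
$$
\|y_i(s)\|\le2^{d-i}B\exp\Big(2^d\int_{s_0}^s\Lambda\Big).
$$

*Proof.* Put $D=\max_i2^i\|y_i\|$. Since $2^iY_i\le2^dD$, we have $D(s)\le2^dB+2^d\int_{s_0}^s\Lambda D$. Gronwall's inequality gives the claim. ∎

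**Theorem 1.** *Let Assumption 2 hold, and consider either case of Lemma 1 with the frames given there. There are $c,\eta>0$ such that, for all large $n$, some nonempty open set of initial follower positions with $\|\tilde p(0)\|_\infty\le e^{-cn}$ has the following property. For every admissible $f$, every solution from this set has a distance error $|e_{ji}|\ge\eta$ at some time. If $a<1$, this happens within a time independent of $n$.*

*Proof.* We have $\bar z_i(r)/r\to\zeta_i(v)\in R_i\mathcal C$ as $r\to0$. After decreasing $r_0$, there is $\epsilon_0>0$ such that $F_i$ is smooth with $\|DF_i\|\le Cr^{a-1}$ on the open ball of radius $\epsilon_0r$ about $\bar z_i(r)$. We claim that for $z$ in any fixed bounded set,
$$
\|u-F_i(\bar z_i)\|\le Cr^{a-1}\|z-\bar z_i\|\qquad\text{for all }u\in\mathcal K[F_i](z).\tag{7}
$$
Inside the ball, this follows from the derivative bound. Outside it, both $r$ and $\|z\|$ are at most $C\|z-\bar z_i\|$. The left side is then at most
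$$
C(\|z\|^a+r^a)\le C\|z-\bar z_i\|^a\le Cr^{a-1}\|z-\bar z_i\|.
$$
So (7) holds even across discontinuities of $F$.

For $0<\delta<r_0$, let $\dot r=\kappa r^a$ with $r(0)=\delta$, and let $T$ be the time at which $r=r_0$. If $a<1$, then $T$ is bounded independently of $\delta$. Put $y_i=p_i-p_i^*-\bar x_i(r)$. The leaders satisfy $\|y_i\|\le B$ on $[0,T]$ for a constant $B$, since either $a=0$ or they are at rest. Start the followers anywhere with $\|y_i(0)\|<2^{-n}B$.

If some $|e_{ji}|$ reaches 1 by time $T$, we are done, taking $\eta\le1$. Otherwise, the edge vectors and velocities are bounded, and the solution exists on $[0,T]$. As $z_i$ is a polynomial in the edge vectors, $\|z_i-\bar z_i\|\le CY_i$. By (6) and (7),
$$
\Big\|\frac{dy_i}{dr}\Big\|\le\frac LrY_i\qquad(i>d)
$$
for a constant $L$. Lemma 3 gives $\|y_i(T)\|\le2^{d-i}B(r_0/\delta)^{2^dL}$.

Choose $\delta=r_02^{-n/(2^{d+1}L)}$. The initial error is then exponentially small, and $Y_n(T)\le C2^{-n/2}$. Since $\bar z_n(r_0)\ne0$, follower $n$ has a nonzero distance error in the configuration $p^*+\bar x(r_0)$. By periodicity, its magnitude is at least some $2\eta>0$ independent of $n$. The actual error at time $T$ differs from it by $O(2^{-n/2})$. ∎

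**Remark 1.** If $F$ commutes with rotations, then $F_i=F$ and Theorem 1 holds for all frames. In particular, replacing $\operatorname{sgn}(z)$ in (2) by $z/\|z\|$ does not remove the amplification.

A cascade estimate in the manner of [7] gives the matching bound.

**Theorem 2.** *Let Assumption 1 hold. Let $F$ be locally bounded with $z^\top F(z)\le-\gamma\|z\|$, as (2) is, and let $\|f\|\le\gamma-\mu$ for a fixed $\mu>0$. There is $C_0>1$ such that, for all frames, $\|\tilde p(0)\|_\infty\le C_0^{-2n}$ implies $\|\tilde p(t)\|_\infty\le C_0^n\|\tilde p(0)\|_\infty$ for all $t$, and $\tilde p=0$ after a finite time.*

*Proof.* The matrices $H_i=2\sum_{j\in\mathcal N_i}(p_i^*-p_j^*)(p_i^*-p_j^*)^\top$ are uniformly bounded and uniformly positive definite. Let $m_i=\sup_t\max_{j\in\mathcal N_i}\|\tilde p_j\|$. While $m_i,\|\tilde p_i\|\le1$, we have
$$
\|z_i-H_i\tilde p_i\|\le C(m_i+\|\tilde p_i\|^2),\qquad\|\dot{\tilde p}_i\|\le C,\qquad z_i^\top\dot{\tilde p}_i\le-\mu\|z_i\|.
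$$
Thus $W_i=\frac12\tilde p_i^\top H_i\tilde p_i$ satisfies $\dot W_i\le-c\|\tilde p_i\|+C(m_i+\|\tilde p_i\|^2)$. For suitable constants $C_1,\rho>0$, it follows that $\dot W_i\le-c\sqrt{W_i}$ whenever $C_1m_i\le\|\tilde p_i\|\le\rho$. Consequently,
$$
\sup_t\|\tilde p_i\|\le C_0\max\{\|\tilde p_i(0)\|,m_i\},
$$
provided that the right side is below $\rho$. Taking $C_0>1/\rho$ and using induction on $i$ proves the bound. Once the neighbors of $i$ have zero error, the same inequality with $m_i=0$ gives finite-time convergence of agent $i$. ∎

When both theorems apply, the largest initial error that is guaranteed to keep all distance errors below $\eta$ is $e^{-\Theta(n)}$.

## IV. The Triangular Strip

We now consider (2) on the equilateral strip of [6, Simulation 1], extended to $n$ agents:
$$
p_i^*=(i-1,0)\ \text{ for odd }i,\qquad p_i^*=(i-1,\sqrt3)\ \text{ for even }i.
$$
The frames of even followers are rotated by $\pi/4+\phi$, and those of odd followers by $\pi/4-\phi$. Throughout this section, $k,\gamma,\alpha$ are arbitrary, and $\phi>0$ is any fixed angle that is sufficiently small in terms of them. Subscripts $+$ and $-$ refer to even and odd agents. Put
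$$
v_\pm=\sqrt2\gamma(\mp\sin\phi,\cos\phi),\qquad\omega=2\sqrt2\gamma\sin\phi,\qquad\lambda=\max\{1,3\alpha\}.
$$
Whenever $-z_i$ makes an angle below $\pi/4$ with the corresponding $v_\pm$, the signum term of follower $i$ equals $v_\pm$.

**Lemma 4.** *The infinite strip has a solution $\bar p(t)$, $t\ge0$, with $\bar p(0)=p^*$ and with bounded edges and velocities. The vertical velocity of every agent is at least $\sqrt2\gamma\cos\phi>\gamma$.*

*Moreover, there is a constant $L\ge1$ with the following property. If a solution of the finite chain satisfies $\|\tilde p\|_\infty\le P$ with $P\ge1$ on an interval of positive times, then $y=p-\bar p$ satisfies there*
$$
\|\dot y_i\|\le L\,(t^{-1}+P^{\lambda-1})\,Y_i\qquad(i>2).\tag{8}
$$

*Proof.* Let $\iota=(1,0)$. We seek a solution with $\bar p_{i+2}=\bar p_i+2\iota$, so that the horizontal edges have no error. For even $i$, define
$$
q=\bar p_i-\tfrac12(\bar p_{i-1}+\bar p_{i+1}),\qquad\ell_\pm=\|q\pm\iota\|,\qquad\nu_\pm=(q\pm\iota)/\ell_\pm.
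$$
Then $-\bar z_+=\ell_+(4-\ell_+^2)\nu_+$ and $-\bar z_-=\ell_-(\ell_-^2-4)\nu_-$.

On the region $\ell_+\le2\le\ell_-$, put $g_\pm=k\|\bar z_\pm\|^\alpha$, and prescribe the velocities $v_\pm+g_\pm\nu_\pm$. This gives $\dot q=-\omega\iota+g_+\nu_+-g_-\nu_-$. With $c_0=\nu_+^\top\nu_-$ and $c_\pm=\pm\iota^\top\nu_\pm$, we obtain
$$
\dot\ell_+=-\omega c_++g_+-c_0g_-,\qquad\dot\ell_-=\omega c_-+c_0g_+-g_-.
$$
The lengths $\ell_\pm$ are local coordinates near $q(0)=(0,\sqrt3)$, where $c_0=c_\pm=\frac12$. The rectangle $0\le g_\pm\le2\omega$ shrinks to this point as $\phi\to0$. On it, we may therefore assume that $c_0,c_\pm\in(\frac13,\frac23)$ and that the angle between $\nu_\pm$ and $v_\pm$ is at most $\pi/5$.

If $g_\pm\le\omega/6$, then $\mp\dot\ell_\pm\ge\omega/6$. If $g_\pm=2\omega$, then $\mp\dot\ell_\pm<0$. The continuous vector field thus points into the rectangle. By Peano's theorem, it has a solution that stays there for all time, and $|\ell_\pm-2|\ge c\min\{t,1\}$. The angle condition shows that the prescribed velocities are those given by (2). The vertical components of $\nu_\pm$ are positive, which proves the first part.

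For (8), fix a small $\epsilon_0>0$. If $Y_i\le\epsilon_0\min\{t,1\}$, the signum terms at $z_i$ and $\bar z_i$ agree. The other terms differ by at most $C\min\{t,1\}^{\alpha-1}Y_i$. Otherwise, the edges of agent $i$ have length at most $C(1+\min\{Y_i,P\})$, so
$$
\|\dot y_i\|\le C(1+\min\{Y_i,P\})^{3\alpha}\le C(1+P^{\lambda-1}Y_i).
$$
In this case also $1\le Y_i/(\epsilon_0\min\{t,1\})$. Both cases give (8). ∎

In the next two proofs, we start the clock at $t=\delta:=e^{-n/(16L)}$ and place the followers of the strip at $\bar p_i(\delta)$. The initial tracking error is at most $C\delta$.

### A. Growth of the tracking error

**Theorem 3.** *For all large $n$, the strip has an initial configuration with tracking error at most $e^{-cn}$ from which, for every $f$ with $\|f\|\le\gamma$, every solution of (1)–(2) satisfies*
$$
\sup_t\|\tilde p(t)\|_\infty\ge c\,n^{1/\lambda}.
$$

*Proof.* Let $P=\max\{1,\sup_t\|\tilde p\|_\infty\}$. We may assume that $P$ is finite, so the solution exists for all time. Put $T=n/(16LP^{\lambda-1})\le n$. If $T\le1$, then $P^\lambda\ge cn$ already.

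Otherwise, apply Lemma 3 to (8) on $[\delta,T]$ with $B=Cn$:
$$
\|y_n(T)\|\le Cn\,2^{-n}(n/\delta)^{4L}e^{n/4}=Cn^{4L+1}2^{-n}e^{n/2}.
$$
This is at most 1 for large $n$. The vertical component of $\tilde p_n(T)$ is then at least $(\sqrt2\cos\phi-1)\gamma T-1$. Hence $T\le CP$, which again gives $P^\lambda\ge cn$. ∎

For the value $\alpha=1/2$ used in [6], the error grows from $e^{-cn}$ to at least order $n^{2/3}$, while every desired distance equals 2.

### B. Loss of the desired shape

Let $n$ be even, and let agents $1,\dots,n-1$ form the strip. Give agent $n$ a frame rotated by $\pi/4$ and the desired distance $\sqrt{1+h^2}$ to both neighbors. It can lie at height $h$ on either side of their edge. This defines two noncongruent realizations $p^{*+}$ and $p^{*-}$ with the same closed-loop system.

**Theorem 4.** *There are constants $h,c,t_1>0$ such that, for all large even $n$ and every $f$ with $\|f\|\le\gamma$, two solutions of (1)–(2) that start within $e^{-cn}$ of $p^{*+}$ and $p^{*-}$, respectively, coincide from time $t_1$ on. Hence at least one of them does not converge to the shape near which it started.*

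*Proof.* Use the same solution for agents $1,\dots,n-1$ in both cases, and start agent $n$ at $p_n^{*\pm}$. Velocities are uniformly bounded while the tracking errors are at most 1. So for a small constant $t_1$, we can take $P=1$ on $[\delta,t_1]$. Lemma 3 and (8) give
$$
\|y_i\|+\|\dot y_i\|\le C2^{-n}\delta^{-4L-1}\to0\qquad(i=n-2,\ n-1).
$$

Define
$$
o=\tfrac12(p_{n-1}+p_{n-2}),\quad w=\tfrac12(p_{n-1}-p_{n-2}),\quad x=p_n-o,\quad\chi=\|w\|^2-1-h^2.
$$
Along $\bar p$, we have $\|w\|=\ell_-/2$ and $\dot o=(0,\sqrt2\gamma\cos\phi)+O(t^\alpha)$. For small $t_1$ and large $n$, the actual solution therefore satisfies $\dot\chi\ge\omega/8$ and $\|w\|\ge1$.

The signum term of agent $n$ minimizes $z_n^\top u$ over the square $|u_1|+|u_2|\le\sqrt2\gamma$. The point $(0,\sqrt2\gamma\cos\phi)$ is interior to this square. Thus the square contains a ball of fixed radius $\mu>0$ about $\dot o$, and
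$$
z_n^\top\dot x\le-\mu\|z_n\|.
$$
Also, $\|x(t)\|\le h+Ct$.

Take $h<t_1$ small, and then $n$ large. On $[h,t_1]$ we have $\chi\ge\omega h/16$. A direct calculation gives
$$
z_n=2(\chi+\|x\|^2)x+4(w^\top x)w=\nabla_xW,\qquad W=\chi\|x\|^2+\tfrac12\|x\|^4+2(w^\top x)^2.
$$
Multiplying by $w^\top$ shows that $\|z_n\|\ge4|w^\top x|$. Therefore
$$
\dot W\le-\mu\|z_n\|+\dot\chi\|x\|^2+C\|x\|\|z_n\|\le-\frac\mu2\|z_n\|+\frac{\dot\chi}\chi W,
$$
provided that $t_1$ was chosen small enough, independently of $h$.

Put $\varrho=\sqrt{W/\chi}\ge\|x\|$. Since $\chi\varrho^2=W\le z_n^\top x\le\|z_n\|\varrho$, we have $\|z_n\|\ge\chi\varrho$. It follows that
$$
\frac d{dt}\varrho^2\le-\frac\mu2\varrho.
$$
At $t=h$ we have $W\le Ch^2$, so $\varrho\le C\sqrt h$. Thus $\varrho$ vanishes by time $h+C\sqrt h$, which is less than $t_1$ for small $h$.

Both solutions satisfy $p_n(t_1)=o(t_1)$, so their entire states agree at $t_1$. The law is memoryless, and they can be given the same continuation. ∎

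**Remark 2.** If $\|f\|\le\gamma-\mu$ for a fixed $\mu>0$, Theorems 2 and 4 show that the smaller of the two regions of attraction has radius $e^{-\Theta(n)}$. For large $n$, every follower in Theorem 4 initially satisfies the condition $V(0)<\vartheta$ of [6], because $\vartheta$ depends only on its own triangle. That condition therefore does not guarantee the desired shape for the whole chain. This is consistent with the local stability claimed in [6].

### C. Increasing gains

One may try to prevent the amplification by making later followers faster. Polynomially increasing gains still leave a superpolynomial amplification.

**Theorem 5.** *On the strip with leaders at rest, let follower $i$ use (2) with a gain $\gamma_i$ in place of $\gamma$, where $0<\gamma_3\le\dots\le\gamma_n$. Put $\Gamma=\gamma_n/\gamma_3$. There are arbitrarily small initial errors for which $\|\tilde p\|_\infty$ grows by a factor of at least $c\exp\big(cn/(1+\ln\Gamma)\big)$.*

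*Proof.* Put $\hat v_i=v_\pm/\gamma$ according to parity. Then $-\zeta_i(\hat v)$ is a positive multiple of $(\pm1,\sqrt3)$, which makes the angle $\pi/6+\phi<\pi/4$ with $\hat v_i$.

Fix $\theta>1$ close to 1 and a small $\epsilon_0>0$. At most $\ln\Gamma/\ln\theta$ of the ratios $\gamma_i/\gamma_{i-1}$ exceed $\theta$. Hence some block of $N\ge cn/(1+\ln\Gamma)$ consecutive followers contains no such ratio. We may assume that $N$ is large, since the growth factor is at least 1.

Start at $t=\delta$ with $\tilde p_i=\delta\gamma_i\hat v_i$ in the block and $\tilde p_i=0$ elsewhere. In the block, put $y_i=\tilde p_i/\gamma_i-t\hat v_i$. Set $T=\delta e^{\epsilon_0N/24}$, and let $\delta\to0$ with $n$ and the gains fixed. On $[\delta,T]$, the terms containing $k$ are $o(1)$, we have $z_i=\zeta_i(\tilde p)+O(\delta^2)$, and $\|\dot y_i\|\le3$.

Consider an agent of the block other than its first two. If $Y_i\le\epsilon_0t$, then $z_i/(\gamma_it)$ is close to $\zeta_i(\hat v)$. The signum term then equals $\gamma_i\hat v_i$, and $\|\dot y_i\|=o(1)$. Thus Lemma 3 applies to the block with $B=3T$ and $\Lambda=3/(\epsilon_0t)$. For its last agent $l$, it gives
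$$
\|y_l(T)\|\le12T\,2^{-N}e^{N/2}\le T/2.
$$
Hence $\|\tilde p_l(T)\|\ge(\sqrt2-\frac12)\gamma_lT$, whereas $\|\tilde p(\delta)\|_\infty=\sqrt2\gamma_l\delta$. ∎

## V. Conclusions

For the class of gradient-based memoryless laws considered here, one helical formation tolerates only exponentially small initial errors in the worst case over the frames. For the signum law of [6], the tolerance on the constructed formations is exactly $e^{-\Theta(n)}$ when the leaders leave a speed margin. The radius of the region of attraction can be equally small. The constants in the exponents have not been optimized. The lower bounds do not cover laws with memory, laws that reweight the edges, or the signum law with randomly oriented frames.

## References

[1] B. D. O. Anderson, C. Yu, B. Fidan, and J. M. Hendrickx, "Rigid graph control architectures for autonomous formations," *IEEE Control Systems Magazine*, vol. 28, no. 6, 2008.

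[2] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, 2015.

[3] M. Cao, B. D. O. Anderson, A. S. Morse, and C. Yu, "Control of acyclic formations of mobile autonomous agents," *IEEE Conference on Decision and Control*, 2008.

[4] M.-C. Park, Z. Sun, K.-K. Oh, B. D. O. Anderson, and H.-S. Ahn, "Finite-time convergence control for acyclic persistent formations," *IEEE International Symposium on Intelligent Control*, 2014.

[5] L. Theran, D. Zelazo, S. Dewar, and B. Schulze, "Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing," arXiv:2609.13423, 2026.

[6] D. V. Vu, M. H. Trinh, and H.-S. Ahn, "Distance-based formation tracking with unknown bounded reference velocity," arXiv:2003.14353, 2020.

[7] H. G. Tanner, G. J. Pappas, and V. Kumar, "Leader-to-formation stability," *IEEE Transactions on Robotics and Automation*, vol. 20, no. 3, 2004.

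[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Transactions on Automatic Control*, vol. 49, no. 10, 2004.

[9] J. J. P. Veerman, "Stability of large flocks: an example," arXiv:1002.0768, 2010.

[10] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[11] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Transactions on Automatic Control*, vol. 61, no. 10, 2016.

[12] C. E. Cantos and J. J. P. Veerman, "Transients in the synchronization of oscillator arrays," arXiv:1308.4919, 2013.

[13] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Communications in Mathematical Physics*, vol. 28, 1972.
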